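# A Short Proof of the Censoring-Loss Formula in Bayesian Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

---

A seller who posts a price learns only whether a customer's willingness to pay (WTP) lies above or below it. For a finite selling horizon and continuous WTP densities, Chen (2014, Theorem 1) wrote the value lost to this censoring as an integral of regrets, by applying a generalized envelope theorem in every period. We derive the formula, and the absolute continuity that accompanies it, from one inequality that treats left- and right-censoring together. The only induction is algebraic, and no envelope theorem is quoted. We assume what the formula needs in order to have a meaning: the maxima in the dynamic program are finite and attained, and the formula's first integral is finite. An example shows that absolute continuity can fail without the last condition.

---

Key words: Bayesian dynamic pricing, censored observations, value of information, alpha-functions.

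History: January 2027.

## 1. Introduction

Suppose that a visitor to your gallery asks about a print, hears that it costs \$200, and walks out. Would she have paid \$190, or only \$20? The answer would help you price the remaining prints, but all you have seen is a refusal. How much future revenue does the missing answer cost you?

Chen (2014) answered this question for a Bayesian seller with limited stock and a finite horizon. Theorem 1 of that paper expresses the value of a censored observation as the value of an exact observation less an integral of regrets. The paper's derivative formula and upper bounds rest on this result. Its proof carries absolute continuity and the integral formula through a backward induction. In each period it differentiates the optimality equation, invokes the envelope theorem of Milgrom and Segal (2002), and collects the regret terms.

We make two contributions. First, we give a simpler proof, for continuous WTP densities and finite, attained maxima, whenever the formula's first integral is finite. The point is to work with value minus regret. This difference is the revenue of a fixed pricing plan, so it is linear in the prior. Keeping the plan fixed while the censoring point moves gives a single inequality. Bounding its right side yields absolute continuity, and dividing it by the displacement yields the formula.

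Second, we settle the role of the finiteness condition, which Chen's statement leaves implicit. It holds if the predictive WTP has a finite mean. When it fails, the formula reads $\infty-\infty$, and the value function can jump. Our proof therefore covers every case in which the formula is defined.

### 1.1 Literature Review

The closest work is Chen (2014), from which we take the model, the theorem, and the reading of the regret as the cost of planning with the wrong prior. We know of no other proof of that theorem, although we have not examined the proofs in the related dissertation of Wu (2019). For inventory models with one-sided censoring, Lu et al. (2008) obtained an explicit first-order condition, and Bensoussan et al. (2009) simplified the analysis by using unnormalized priors.

Our ingredients are classical. The representation of a plan by a linear function of the belief is the alpha-vector method of Smallwood and Sondik (1973); see Porta et al. (2006) for continuous states. Freezing an optimal decision and comparing one-sided difference quotients is the usual envelope argument, as in Milgrom and Segal (2002). The limit under the integral sign is taken by the argument of Scheffé (1947). We write out all three. What we add is their arrangement, in which the analysis is done once, outside the dynamic program.

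We set up the model in §2 and state the results in §3. In §4 we draw a consequence for optimal prices. The Appendix contains the proofs.

## 2. Problem Formulation

A seller meets one customer in each of $T$ periods and cannot restock. Given an unknown parameter $\theta$ in a measurable space $\Theta$, the customers' WTPs are independent with density $f(x|\theta)$ on $[0,\infty)$. The density is jointly measurable and is continuous in $x$. Let $F(\cdot|\theta)$ be its distribution function, and define the following functions of $\theta$:

$$f_x=f(x|\cdot),\qquad F_p=F(p|\cdot),\qquad \bar F_p=1-F_p.$$

A prior is a finite measure $\nu$ on $\Theta$, not necessarily normalized, and we write $\langle\alpha,\nu\rangle=\int_\Theta\alpha\,d\nu$. A refusal at price $p$ updates $\nu$ to $F_p\nu$, and a sale updates it to $\bar F_p\nu$. An exact observation $x$ would give $f_x\nu$.

The single-period revenue is $R(p,\nu)=p\langle\bar F_p,\nu\rangle$. With $t\le T$ periods and $q$ units left, the optimality equations are

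$$\begin{aligned}
V_t(q,\nu)&=\max_{p\ge0}G_t(p,q,\nu),\\
G_t(p,q,\nu)&=R(p,\nu)+V_{t-1}(q,F_p\nu)+V_{t-1}(q-1,\bar F_p\nu).
\end{aligned}\tag{1}$$

The regret under $\nu$ of pricing as though the prior were $\mu$ is

$$\begin{aligned}
\Delta_t(q,\mu,\nu)={}&V_t(q,\nu)-G_t(\hat p,q,\nu)\\
&+\Delta_{t-1}(q,F_{\hat p}\mu,F_{\hat p}\nu)+\Delta_{t-1}(q-1,\bar F_{\hat p}\mu,\bar F_{\hat p}\nu),
\end{aligned}\tag{2}$$

where $\hat p=\hat p(t,q,\mu)$ maximizes $G_t(\cdot,q,\mu)$. Both $V_t$ and $\Delta_t$ vanish if $t=0$ or $q=0$. These are equations (4) and (5) of Chen (2014). That paper selects the largest maximizer; we allow any selection, measurable or not.

The definitions presuppose that the maxima exist. Call a prior *admissible* if the maxima in (1) are finite and attained at it and at all of its updates by refusals and sales. Throughout, we assume that the given prior $\pi$ is admissible, and that $f_x\pi$ is admissible for almost every $x$.

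## 3. Dynamic Program Analysis

We start by showing that value minus regret is linear in the true prior.

**Lemma 1.** *For each $t$, $q$ and admissible $\mu$, there is a bounded measurable function $\alpha\ge0$ on $\Theta$ such that, for all admissible $\nu$,*

$$\langle\alpha,\nu\rangle=V_t(q,\nu)-\Delta_t(q,\mu,\nu)\le V_t(q,\nu),$$

*with equality throughout when $\nu=\mu$.*

Here $\alpha(\theta)$ is the expected revenue, under parameter $\theta$, of the plan chosen for $\mu$. The lemma contains everything that we need from the dynamic program.

**Theorem 1 (Chen 2014).** *Under the assumptions of §2, the following hold for all $t$ and $q$.*

*(a) If $\int_0^b V_t(q,f_x\pi)\,dx<\infty$, then $V_t(q,F_p\pi)$ is absolutely continuous in $p\in[0,b]$, hence differentiable almost everywhere, and on this interval*

$$V_t(q,F_p\pi)=\int_0^pV_t(q,f_x\pi)\,dx-\int_0^p\Delta_t(q,F_x\pi,f_x\pi)\,dx.\tag{3}$$

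*(b) If $\int_a^\infty V_t(q,f_x\pi)\,dx<\infty$, then $V_t(q,\bar F_p\pi)$ is absolutely continuous in $p\in[a,\infty)$, and on this interval*

$$V_t(q,\bar F_p\pi)=\int_p^\infty V_t(q,f_x\pi)\,dx-\int_p^\infty\Delta_t(q,\bar F_x\pi,f_x\pi)\,dx.\tag{4}$$

The proof rests on the fact that the plan chosen for one censoring point remains available at any other. This is inequality (5) in the Appendix.

Freezing the entire plan also removes a delicate step. The integral formula of Milgrom and Segal (2002, Theorem 2) requires the objective to be differentiable in the parameter for each fixed decision. If only the current price is frozen, as in Chen's proof, the objective contains future value functions. The induction makes these differentiable only outside a null set that may depend on the frozen price, so a further argument is needed at the maximizing price. In our proof one null set, determined by the predictive distribution, serves all plans.

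The next result explains the hypothesis of Theorem 1. It is not used in proving the theorem.

**Proposition 1.** *Under the assumptions of §2, the following hold.*

*(a) Let $m(\theta)=\int_0^\infty xf(x|\theta)\,dx$. If $\langle m,\pi\rangle<\infty$, then both parts of Theorem 1 apply for all $a,b\ge0$.*

*(b) In either (3) or (4), if the first integral is infinite, then so is the second.*

*(c) There is an instance with $T=1$ in which $V_1(1,F_p\pi)$ is discontinuous in $p$.*

Part (a) covers, for example, exponential WTP with a gamma prior of shape greater than one, the main case studied by Chen (2014). By part (b), our hypothesis is exactly the condition for the right sides of (3) and (4) to be defined. By part (c), the assertion of absolute continuity would be false if the hypothesis were simply omitted.

## 4. Extensions and Concluding Remarks

Chen (2014, Corollary 1) obtains the first-order condition for the optimal price by assuming unique maximizers in all later periods. At an optimal price, freezing the plan makes uniqueness unnecessary. The argument is an instance of the use of differentiable lower support functions in Clausen and Strub (2020).

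**Corollary 1.** *Under the assumptions of §2, let $t,q\ge1$ and let $p>0$ maximize $G_t(\cdot,q,\pi)$. Suppose that $f_p\pi$ is admissible and that the predictive density $x\mapsto\langle f_x,\pi\rangle$ is continuous at $p$. Then*

$$\begin{aligned}
0={}&R'(p,\pi)+V_{t-1}(q,f_p\pi)-V_{t-1}(q-1,f_p\pi)\\
&-\Delta_{t-1}(q,F_p\pi,f_p\pi)+\Delta_{t-1}(q-1,\bar F_p\pi,f_p\pi).
\end{aligned}$$

Finally, prices, inventory and the horizon enter the proof of Theorem 1 only through Lemma 1. To obtain the formula in another decision problem with the same censored observation and finiteness condition, it is enough to verify that lemma.

## Appendix

Besides Tonelli's theorem, Fatou's lemma and dominated convergence, we use Lebesgue's fundamental theorem of calculus (Folland 1999, Chapter 3). It states that the indefinite integral of an integrable function is absolutely continuous, with the integrand as its derivative almost everywhere. Conversely, an absolutely continuous function is differentiable almost everywhere and is an indefinite integral of its derivative.

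**Proof (Lemma 1)** If $t=0$ or $q=0$, take $\alpha=0$. Otherwise, by induction on $t$, let $\alpha^0$ and $\alpha^1$ be the functions for $(t-1,q,F_{\hat p}\mu)$ and $(t-1,q-1,\bar F_{\hat p}\mu)$. Set

$$\alpha=\hat p\,\bar F_{\hat p}+F_{\hat p}\,\alpha^0+\bar F_{\hat p}\,\alpha^1.$$

This function is bounded and nonnegative, and

$$\langle\alpha,\nu\rangle=R(\hat p,\nu)+\langle\alpha^0,F_{\hat p}\nu\rangle+\langle\alpha^1,\bar F_{\hat p}\nu\rangle\le G_t(\hat p,q,\nu)\le V_t(q,\nu).$$

Both inequalities are equalities when $\nu=\mu$. By induction, the slack in the first is the second line of (2). The slack in the second is the right side of the first line of (2). The total slack is therefore $\Delta_t(q,\mu,\nu)$. $\square$

**Proof (Theorem 1)** Put $g(x)=V_t(q,f_x\pi)$. Outside a null set, $g$ is the supremum of the maps $x\mapsto\langle\alpha,f_x\pi\rangle$ over the functions $\alpha$ that Lemma 1 supplies for $(t,q)$. These maps are lower semicontinuous by Fatou's lemma, so $g$ is measurable.

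For part (a), let $\mu_p=F_p\pi$ and $I=[0,b]$, and read $\pm$ as $+$. For part (b), let $\mu_p=\bar F_p\pi$ and $I=[a,\infty)$, and read $\pm$ as $-$. Write $v(p)=V_t(q,\mu_p)$, and let $\alpha_p$ be the function of Lemma 1 for $\mu_p$. The lemma and Tonelli's theorem give, for $p,y\in I$,

$$v(y)-v(p)\ \ge\ \langle\alpha_p,\mu_y\rangle-\langle\alpha_p,\mu_p\rangle\ =\ \pm\int_p^y\langle\alpha_p,f_x\pi\rangle\,dx.\tag{5}$$

*Absolute continuity.* The integrand lies between $0$ and $g(x)$ almost everywhere. Using (5) also with $p$ and $y$ exchanged, we get $|v(y)-v(p)|\le\left|\int_p^y g\right|$. Hence $v$ is absolutely continuous on $I$.

*The derivative.* Let $H(y)=\langle F_y,\pi\rangle=\int_0^y\langle f_x,\pi\rangle\,dx$. At almost every interior point $p$ of $I$, the derivative $v'(p)$ exists, $f_p\pi$ is admissible, and $H'(p)=\langle f_p,\pi\rangle<\infty$. Fix such a point and put $Q_y=(F_y-F_p)/(y-p)\ge0$.

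As $y\to p$, we have $Q_y\to f_p$ pointwise by continuity of the density, and $\langle Q_y-f_p,\pi\rangle\to0$ by the choice of $p$. Since $(f_p-Q_y)^+\le f_p$, dominated convergence gives

$$\langle|Q_y-f_p|,\pi\rangle=\langle Q_y-f_p,\pi\rangle+2\langle(f_p-Q_y)^+,\pi\rangle\to0.\tag{6}$$

Now divide (5) by $y-p$. The right side becomes $\pm\langle\alpha_p,Q_y\pi\rangle$, which tends to $\pm\langle\alpha_p,f_p\pi\rangle$ by (6), because $\alpha_p$ is bounded. The inequality points one way for $y>p$ and the other way for $y<p$. Therefore

$$\pm v'(p)=\langle\alpha_p,f_p\pi\rangle=g(p)-\Delta_t(q,\mu_p,f_p\pi),\tag{7}$$

where the last equality is Lemma 1.

*Integration.* The regret in (7) is thus measurable in $p$. It lies between $0$ and $g(p)$, so it is integrable. In part (a), $v(0)=0$, and integrating (7) gives (3). In part (b),

$$0\le v(y)=\int_y^\infty\langle\alpha_y,f_x\pi\rangle\,dx\le\int_y^\infty g\to0\qquad(y\to\infty),$$

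and integrating (7) gives (4). $\square$

**Proof (Proposition 1)** (a) Markov's inequality gives $p\bar F_p\le m$. Since $F_p+\bar F_p=1$, induction in (1) yields $V_t(q,\nu)\le t\langle m,\nu\rangle$. By Tonelli's theorem, $\int_0^\infty V_t(q,f_x\pi)\,dx\le t\langle m,\pi\rangle<\infty$.

(b) Keep the notation of the preceding proof, with $I$ the range of integration. Inequality (5) does not require $g$ to be integrable, and it shows that $v$ is monotone. Thus $v$ lies between $0$ and its finite value at an endpoint of $I$. A bounded monotone function is differentiable almost everywhere, with an integrable derivative (Folland 1999, Chapter 3). So the derivation of (7) still applies, and the two integrands differ by an integrable function.

(c) Let $\Theta=\{1,2,\dots\}$ and $\pi(\{n\})=2^{-n}$. Let $f(\cdot|n)$ be a continuous density with mass $1/2$ on each of the intervals $[1,1+1/n]$ and $[2^n+1,2^n+2]$. For large $n$ we have $f_x(n)=0$, while $F_p(n)$ equals $0$ if $p\le1$ and $1/2$ if $p>1$. Every prior that occurs in §2 therefore has the form $k\pi$, where $k(n)$ equals a constant $c$ for all large $n$.

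The revenue $R(s,k\pi)$ is continuous in the price $s$. If $c=0$, it vanishes for large $s$, so its maximum is finite and attained. Suppose that $c>0$ and $n$ is large. A price $s\in(2^{n-1}+2,\,2^n+2]$ is accepted only under parameters $j\ge n$, and then with probability at most $1/2$. Hence

$$R(s,k\pi)\le\frac{cs}{2}\sum_{j\ge n}2^{-j}=cs\,2^{-n},$$

with equality at $s=2^n+1$. It follows that $\limsup_{s\to\infty}R(s,k\pi)\le c$, while $R(2^n+1,k\pi)>c$. The maximum is again finite and attained, and it exceeds $c$.

The assumptions of §2 thus hold with $T=1$. Taking $k=F_p$, we find that $V_1(1,F_p\pi)>1/2$ for every $p>1$. But $F_1=0$, so $V_1(1,F_1\pi)=0$. $\square$

**Proof (Corollary 1)** Let $\alpha^0$ and $\alpha^1$ be the functions of Lemma 1 for $(t-1,q,F_p\pi)$ and $(t-1,q-1,\bar F_p\pi)$, and put

$$u(y)=R(y,\pi)+\langle\alpha^0,F_y\pi\rangle+\langle\alpha^1,\bar F_y\pi\rangle.$$

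Then $u(y)\le G_t(y,q,\pi)\le G_t(p,q,\pi)=u(p)$, so $p$ maximizes $u$. Continuity of the predictive density gives $H'(p)=\langle f_p,\pi\rangle$. Hence $R(\cdot,\pi)$ is differentiable at $p$, and (6) holds there. It follows that

$$0=u'(p)=R'(p,\pi)+\langle\alpha^0,f_p\pi\rangle-\langle\alpha^1,f_p\pi\rangle.$$

Lemma 1 converts the last two terms into those in the statement. $\square$
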